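# A Short Convergence Proof for Adaptive Federated Learning with Momentum Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive federated learning lets each data center decide how strongly to apply a shared update, but the resulting agent-dependent gains complicate the convergence analysis. Liu *et al.* state an $O(\log T/\sqrt T)$ guarantee and derive it from three coupled recursions and a potential function. This paper proves the same bound by following one inner product per agent, that of its momentum with the next gradient. The proof is self-contained, gives explicit constants, and allows any initial step size. The original equations, read literally, force every aggregate model to be optimal, so the bound is also proved for the nondegenerate recursion on which the original analysis operates. Two examples show that the conditions on the gates and gradients cannot be dropped.

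**Index Terms**—Convergence analysis, Federated learning, Momentum mixing, Stochastic gradients.

## Nomenclature

**Indices**

- $i$: agent, $1\le i\le m$
- $r,s$: learning rounds, starting at $0$

**Parameters**

- $\beta\,/\,\eta_r\,/\,\alpha_r$: momentum factor / local step size / mixing rate
- $\bar w_{r,i}\,/\,C_{r,i}$: aggregation weight / acceptance gate
- $L\,/\,\mu_f$: smoothness constant / Polyak–Łojasiewicz (PL) constant
- $\sigma\,/\,\zeta\,/\,B_r$: noise level / heterogeneity level / batch size

**Variables**

- $\theta_{r,i}\,/\,\bar\theta_r\,/\,\hat\theta_T$: local model / aggregate model / output after $T$ rounds
- $v_{r,i}\,/\,\tilde g_{r,i}$: momentum / stochastic gradient

## I. Introduction

Geographically distributed data centers can learn their operating decisions jointly without pooling private data. In the scheme of Liu *et al.* [1], each agent keeps its own momentum and scales its update by an acceptance gate. The main theoretical result of [1] bounds the expected optimality gap after $T$ rounds by $O(\log T/\sqrt T)$.

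To our knowledge, the only earlier argument for this bound is the one in [1]. It tracks the optimality gap, the dispersion of the local models, and the momentum energy, and combines them in a potential with two unspecified multipliers. The difficult term is the inner product of the gradient with the old momentum, which is bounded in absolute value by Young's inequality. For $\beta>0$, this produces a coefficient of order $1/\eta_r$ that no fixed multiplier can cancel, so the combining step is left unjustified.

Momentum with a single buffer has been studied extensively. The analysis in [2] uses an auxiliary sequence and a potential. A smaller potential is proposed in [3], but it leaves a nonvanishing error at fixed batch size. Auxiliary sequences for varying schedules appear in [4], [5], for other convergence criteria. The closest works are Zou *et al.* [6] and Li and Orabona [7], which bound the gradient–momentum inner product recursively; Défossez *et al.* [8] use a related unrolling. That recursion is the idea borrowed here. Table I compares the approaches.

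**Table I. Comparison of Momentum Analyses**

| Approach | Main device | Agent-dependent gains |
|---|---|:-:|
| Liu *et al.* [1] | Three-term potential, dispersion recursion, tuned Young inequality | ✓ |
| [2], [3] | Potential function | × |
| [4], [5] | Auxiliary sequence | × |
| [6]–[8] | Descent lemma and unrolled inner product | × |
| This paper | Inner product with the next gradient | ✓ |

This paper runs the recursion for each agent before the gains are attached, so their variation causes no error term. It also pairs the momentum with the *next* gradient, so convexity turns the recursion directly into a bound on the loss. The contributions are:

- A short proof of the guarantee in [1], with no potential function, dispersion estimate, auxiliary sequence, or parameter to tune.
- Explicit constants for every $\beta\in[0,1)$ and $\eta_0>0$, without bounded gradients or monotone gains.
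- Two exact examples that mark the limits of the guarantee.

Section II states the model and its reformulation. Section III gives the proof, Section IV the examples, and Section V the conclusions. The separate integrity proposition of [1] is discussed in the Appendix.

## II. Formulations of the Adaptive Federated Learning

### A. Original Formulation

Let $f=\frac1m\sum_i f_i$ be the loss on $\mathbb R^d$. The appendix of [1] considers the model $\mathcal M_1$:

$$\theta_{r,i}=\bar\theta_r-\eta_r\tilde g_{r,i},\qquad \eta_r=\eta_0/\sqrt{r+1},\tag{1a}$$

$$v_{r,i}=\beta v_{r-1,i}+(1-\beta)(\theta_{r,i}-\bar\theta_r),\qquad v_{-1,i}=0,\tag{1b}$$

$$\theta_{r+1,i}=\theta_{r,i}+\alpha_rC_{r,i}v_{r,i},\tag{1c}$$

$$\bar\theta_r=\sum_i\bar w_{r,i}\theta_{r,i},\tag{1d}$$

where $\eta_0,\alpha_r>0$, $\beta\in[0,1)$, and $C_{r,i}\in[0,1]$. Write $g_r=\nabla f(\bar\theta_r)$, $f^\star=\inf f$, and $\Delta_r=\mathbb E[f(\bar\theta_r)-f^\star]$. The gains and the output are

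$$q_{r,i}=\alpha_r\bar w_{r,i}C_{r,i},\qquad \tau_r=(1-\beta)\sum_iq_{r,i},\qquad \hat\theta_T=\frac{\sum_{r<T}\eta_r\tau_r\bar\theta_r}{\sum_{r<T}\eta_r\tau_r}.\tag{2}$$

Only the following assumptions of [1] are needed.

- **A1.** $f$ is convex, $\nabla f$ is $L$-Lipschitz, $\Delta_0<\infty$, and $\|\nabla f\|^2\ge2\mu_f(f-f^\star)$ with $\mu_f>0$.
- **A2.** $\sum_i\bar w_{r,i}=1$, $\bar w_{r,i}\ge\gamma_{\min}>0$, and $0<\tau_{\min}\le\tau_r\le\tau_{\max}$.
- **A3.** $\mathbb E[\tilde g_{r,i}\mid\bar\theta_r]=g_r$.
- **A4.** $\sum_i\mathbb E[\bar w_{r,i}\|\tilde g_{r,i}-g_r\|^2]\le\sigma^2/B_r+\zeta^2$, with $B_r\ge1$.

The proof in [1] treats the coefficients $\alpha_r,\bar w_{r,i},C_{r,i}$ as given numbers, moving them outside conditional and unconditional expectations. We adopt the same convention. Our proof also covers random coefficients, provided that A3 holds when the conditioning includes the coefficients of all rounds.

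The guarantee to be proved is that, for some constants $C_1,C_2$ and all $T\ge1$,

$$\mathbb E[f(\hat\theta_T)-f^\star]\le\frac{C_1}{\sqrt T}+\frac{C_2\log T}{\sqrt T}(\zeta^2+\sigma^2).\tag{3}$$

### B. Nondegenerate Reformulation

In $\mathcal M_1$, the point $\bar\theta_r$ is both the start and the average of the local steps. Thus (1a) and (1d) give $\sum_i\bar w_{r,i}\tilde g_{r,i}=0$, and A3 gives $g_r=0$. By convexity, every $\bar\theta_r$ and hence $\hat\theta_T$ is a minimizer, whatever the gates are. This proves (3) for $\mathcal M_1$, but says nothing about learning.

The substance of the guarantee concerns the recursion $\mathcal M_2$:

$$v_{r,i}=\beta v_{r-1,i}-(1-\beta)\eta_r\tilde g_{r,i},\qquad v_{-1,i}=0,\tag{4a}$$

$$\bar\theta_{r+1}=\bar\theta_r+\sum_iq_{r,i}v_{r,i}.\tag{4b}$$

Here (4a) combines (1a) and (1b), and (4b) is the identity $d_r=U_r^{\rm a}+U_r^{\rm b}$ that opens the proof in [1]. From now on, only (4) and A1–A4 are assumed. The initial model is arbitrary, and the degeneracy above is not used.

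## III. Convergence Analysis via the Next Gradient

### A. Preliminaries

Set

$$Q=\frac{\tau_{\max}}{1-\beta},\qquad K=\frac{2LQ^2}{1-\beta},\qquad \nu=\frac{\sigma^2+\zeta^2}{\gamma_{\min}}.$$

By A2 and A4, $\sum_iq_{r,i}\le Q$ and $\mathbb E\max_i\|\tilde g_{r,i}-g_r\|^2\le\nu$. Hence

$$\mathbb E\max_i\|\tilde g_{r,i}\|^2\le2\big(\mathbb E\|g_r\|^2+\nu\big).\tag{5}$$

At $y=\bar\theta_r-g_r/(2L)$ we have $\|\nabla f(y)-g_r\|\le\|g_r\|/2$, so convexity gives

$$f(\bar\theta_r)-f^\star\ge\langle\nabla f(y),\bar\theta_r-y\rangle\ge\frac{\|g_r\|^2}{4L}.\tag{6}$$

In particular, $g_0$ is square integrable. By (4), (5), and induction, so are all $g_r$, $\tilde g_{r,i}$, and $v_{r,i}$.

**Lemma 1 (Cumulative descent).** For every $T\ge0$,

$$\Delta_T+\sum_{r<T}\eta_r\mathbb E[\tau_r\|g_r\|^2]\le\Delta_0+K\sum_{r<T}\eta_r^2\big(\mathbb E\|g_r\|^2+\nu\big).\tag{7}$$

*Proof:* Let $V_r=\max_i\|v_{r,i}\|^2$. By (4b), $\|g_{r+1}-g_r\|\le LQ\sqrt{V_r}$. Replacing $g_{r+1}$ by $g_r$ and inserting (4a) therefore gives

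$$\langle g_{r+1},v_{r,i}\rangle\le\beta\langle g_r,v_{r-1,i}\rangle-(1-\beta)\eta_r\langle g_r,\tilde g_{r,i}\rangle+LQV_r.\tag{8}$$

Apply convexity at $\bar\theta_{r+1}$, and then iterate (8) down to $v_{-1,i}=0$:

$$\begin{aligned}
f(\bar\theta_{r+1})-f(\bar\theta_r)&\le\sum_iq_{r,i}\langle g_{r+1},v_{r,i}\rangle\\
&\le\sum_iq_{r,i}\sum_{s\le r}\beta^{r-s}\Big[LQV_s-(1-\beta)\eta_s\langle g_s,\tilde g_{s,i}\rangle\Big].
\end{aligned}\tag{9}$$

By A3, $\mathbb E[q_{r,i}\langle g_s,\tilde g_{s,i}\rangle]=\mathbb E[q_{r,i}\|g_s\|^2]\ge0$. After taking expectations, we may thus discard the inner products with $s<r$. Summing over $r<T$ yields

$$\Delta_T+\sum_{r<T}\eta_r\mathbb E[\tau_r\|g_r\|^2]\le\Delta_0+\frac{LQ^2}{1-\beta}\sum_{r<T}\mathbb EV_r.\tag{10}$$

Finally, (4a) is a convex combination, so $V_r\le\beta V_{r-1}+(1-\beta)\eta_r^2\max_i\|\tilde g_{r,i}\|^2$. Summing gives $\sum_{r<T}V_r\le\sum_{r<T}\eta_r^2\max_i\|\tilde g_{r,i}\|^2$, and (5) completes the proof. ∎

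### B. Convergence Guarantee

**Theorem 1.** Let $\mathcal M_2$ satisfy A1–A4, and put $b=4LK\eta_0^2$ and $n=\lfloor(2K\eta_0/\tau_{\min})^2\rfloor$. For every $T\ge1$,

$$\mathbb E[f(\hat\theta_T)-f^\star]\le M\,\frac{\Delta_0+K\nu\eta_0^2(1+\log T)}{\sqrt T},\qquad M=\frac{(1+b)^n}{\mu_f\tau_{\min}\eta_0}.\tag{11}$$

Consequently, (3) holds with $C_1=\max\{1,M\}\Delta_0$ and $C_2=3MK\eta_0^2/\gamma_{\min}$, which do not depend on $T$, $\sigma$, or $\zeta$.

*Proof:* Let

$$Y_T=\Delta_T+\frac12\sum_{r<T}\eta_r\mathbb E[\tau_r\|g_r\|^2],\qquad A_T=\Delta_0+K\nu\sum_{r<T}\eta_r^2.$$

Lemma 1 gives

$$Y_T\le A_T+\sum_{r<T}\eta_r\Big(K\eta_r-\frac{\tau_{\min}}2\Big)\mathbb E\|g_r\|^2\le A_T+b\sum_{r<\min\{T,n\}}Y_r.$$

The second inequality holds because $K\eta_r\le\tau_{\min}/2$ for $r\ge n$, while $\mathbb E\|g_r\|^2\le4LY_r$ by (6). Since $A_T$ is nondecreasing, induction gives $Y_T\le(1+b)^{\min\{T,n\}}A_T$.

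Jensen's inequality, the PL condition, and $\sum_{r<T}\eta_r\tau_r\ge\tau_{\min}\eta_0\sqrt T$ now give

$$\mathbb E[f(\hat\theta_T)-f^\star]\le\frac{\sum_{r<T}\eta_r\mathbb E[\tau_r\|g_r\|^2]}{2\mu_f\tau_{\min}\eta_0\sqrt T}\le\frac{MA_T}{\sqrt T}.$$

As $\sum_{r<T}\eta_r^2\le\eta_0^2(1+\log T)$, this proves (11). For (3), use $1+\log T\le3\log T$ when $T\ge2$, and $\hat\theta_1=\bar\theta_0$ when $T=1$. ∎

Splitting off the first $n$ rounds is a standard way to allow large initial steps; see, e.g., [9]. If $\eta_0<\tau_{\min}/(2K)$, then $n=0$ and the induction is unnecessary.

### C. Variants of the Model

The proof of (3) is complete. The same computation handles two other readings of the scheme.

*1) Retained local step:* One may instead take the average of the mixed models (1c) as the next reference. This adds $-\eta_r\sum_i\bar w_{r,i}\tilde g_{r,i}$ to (4b). Increase $Q$ by $1$, and let $V_r$ be the largest of the numbers $\|v_{r,i}\|^2$ and $\eta_r^2\|\tilde g_{r,i}\|^2$. Then (8) still holds, and (9) gains the term $-\eta_r\sum_i\bar w_{r,i}\langle g_{r+1},\tilde g_{r,i}\rangle$, whose mean is at most $LQ\,\mathbb EV_r$. Since $\sum_iq_{r,i}\le Q-1$, inequality (10) is unchanged. The bound on $\sum_rV_r$ doubles, so Theorem 1 holds with $K=4LQ^2/(1-\beta)$.

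*2) Arbitrary gates and biased gradients:* Drop A3, let the gates depend on the noise in any way, and insert in (9) the bound

$$-\langle g_s,\tilde g_{s,i}\rangle\le-\tfrac12\|g_s\|^2+\tfrac12\max_j\|\tilde g_{s,j}-g_s\|^2.$$

This gives (7) with $\tau_r/2$ in place of $\tau_r$ and with the extra term $\frac12Q\nu\sum_{r<T}\eta_r\le Q\nu\eta_0\sqrt T$ on the right. After this term is added to $A_T$, the proof of Theorem 1 gives (3) up to an additive error $O(\sigma^2+\zeta^2)$. The next section shows that a nonvanishing error is unavoidable in this setting.

## IV. Case Studies

### A. Setup

Both examples use $\mathcal M_2$ with $d=1$, $m=2$, $\bar w_{r,i}=\beta=\frac12$, $\alpha_r=2$, $\eta_0=\bar\theta_0=B_r=1$, and $C_{r,1}+C_{r,2}=1$. Then $\tau_r=\frac12$ and

$$\bar\theta_{r+1}=\bar\theta_r-\frac12\sum_{s\le r}2^{s-r}\eta_s\sum_iC_{r,i}\tilde g_{s,i}.\tag{12}$$

### B. Gates That Depend on the Noise

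**Proposition 1.** If the gates may be functions of $\bar\theta_r$, then (3) can fail for $\mathcal M_2$, even with identical losses and bounded, centered noise that is independent across rounds.

*Proof:* Take $f_1=f_2=x^2/2$, independent uniform signs $\xi_r$, and numbers $\kappa_r\in(0,1]$ to be chosen below. Set

$$\tilde g_{r,1}=\bar\theta_r+(\kappa_r+8)\xi_r,\qquad \tilde g_{r,2}=\bar\theta_r+(\kappa_r-8)\xi_r.$$

Let $y_0=1$ and $y_s=\frac12$ for $s\ge1$. Use equal gates in round $0$, and for $r\ge1$ put

$$C_{r,2}-C_{r,1}=e_r\xi_{r-1},\qquad e_r=\frac1{4\eta_{r-1}}\sum_{s\le r}2^{s-r}\eta_sy_s.$$

Since $\eta_s\le(r-s+1)\eta_r$ and $\sum_{k\ge0}(k+1)2^{-k}=4$, we have $0\le e_r\le1$. Hence the gates lie in $[0,1]$. By (12), $\mathbb E\bar\theta_1=\frac12$ and, for $r\ge1$,

$$\mathbb E\bar\theta_{r+1}=\mathbb E\bar\theta_r-\frac12\Big(\sum_{s\le r}2^{s-r}\eta_s\mathbb E\bar\theta_s-4e_r\eta_{r-1}\Big).$$

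Induction gives $\mathbb E\bar\theta_r=y_r$. Thus $\mathbb E\hat\theta_T\ge\frac12$, and $\mathbb E[f(\hat\theta_T)-f^\star]\ge\frac18$ for every $T$.

It remains to make the gates functions of the current model. By (12), $\bar\theta_{r+1}=Z_r-\frac12\eta_r\kappa_r\xi_r$, where $Z_r$ takes finitely many values and involves only the earlier $\kappa_s$. Choose the $\kappa_r$ successively so that $\eta_r\kappa_r$ is not a difference of two values of $Z_r$. Then $\bar\theta_{r+1}$ determines $\xi_r$, and hence the gates of round $r+1$. ∎

### C. Locally Unbiased Gradients

Although [1] assumes A3, one line of its proof uses $\mathbb E[\tilde g_{r,i}\mid\bar\theta_r]=\nabla f_i(\bar\theta_r)$ instead. This condition cannot replace A3. Take $f_1=(x-1)^2/2$, $f_2=(x+1)^2/2$, exact local gradients, and $C_{r,1}=1$. Then A1, A2, and A4 hold with $\sigma=0$ and $\zeta=1$. However, (12) gives $\bar\theta_r=1$ for all $r$, so the gap stays at $\frac12$. This is an instance of the objective inconsistency studied in [10].

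## V. Conclusions

The convergence guarantee of [1] follows from the scalar recursion (8). Old gradients contribute with a favorable sign in expectation and can be discarded, which removes the need for a potential function. The resulting proof: i) gives the full bound with explicit constants; ii) covers any initial model and step size; and iii) allows the gains to vary freely across agents and rounds within A2. As in [1], the guarantee concerns the idealized model. It does not cover the implemented algorithm, whose schedule $\alpha_r=0.1\cdot0.95^r$ violates A2 and whose gates are computed from observed losses.

## Appendix: The Integrity Check

Proposition 1 of [1] is independent of the convergence result. Each agent sends $p_i+w_i$, $\gamma_i+w_i$, and an encryption of $\gamma_i+\pi(p_i+w_i)$, where $\pi\ge10$. Summing and removing the masks gives the totals $p$, $\gamma$, and $\Omega$, which are accepted if $|\Omega-\gamma-\pi p|<\psi$.

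If the three plaintexts are shifted by $(\varrho_1,\varrho_2,\varrho_3)$, the residual in exact arithmetic is $|\varrho_3-\varrho_2-\pi\varrho_1|$. The attacks examined in [1] are $(\varrho,0,0)$, $(\varrho,-\varrho,0)$, and $(0,0,\varrho)$ with $\varrho\ge\psi$. Their residuals are $\pi\varrho$, $(\pi-1)\varrho$, and $\varrho$, so all three are detected. The conclusion does not extend to every joint attack. The shift $(\varrho,0,\pi\varrho)$ has residual zero and can be formed homomorphically from the broadcast encryption of $\pi$.
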